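\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{condition}{Condition}
\def\ep{\varepsilon}
\def\KL{{\rm KL}}
\def\F{{\cal F}}

\title{\bf How Many Outlying Areas Can Small Area Estimation Tolerate? The Exact Limit of Borrowing Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf\large Abstract}\end{center}
The theory of robust empirical Bayes intervals for the Fay-Herriot model assumes that fewer than half of the areas are outlying. This paper determines how far that restriction can be relaxed. Suppose that $k$ of $m$ areas follow the model, with $p$ unrestricted coefficients including an intercept, and that the other areal means are arbitrary but increasingly well separated from the regression. Let $k/p\to\infty$, with variances bounded away from zero and infinity. For common sampling variance $D$, model variance $A$ and the least favourable covariates, the minimax mean squared error over the $k$ genuine areas is
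\[
D-\frac{D^2}{A+D}\Big(\frac km\Big)^{2(p-1)/k}+o(1),
\]
uniformly in $m$. We also give the formula for unequal variances. Intervals with nominal average coverage on the genuine areas can approach the oracle intervals, whatever the covariates, if and only if $(p-1)\log(m/k)=o(k)$. For fixed $p\ge2$, the number of genuine areas must thus grow faster than $\log m$, and this is enough. The procedures attaining these limits are explicit but not computationally practical.

\section{Introduction}
Small area estimation improves noisy survey estimates by pooling information through a regression. The standard area-level model (Fay and Herriot, 1979) is
\begin{equation}\label{FH}
y_i|\theta_i\sim N(\theta_i,D_i),\qquad \theta_i\sim N(x_i^\top\beta,A),\qquad i=1,\ldots,m,
\end{equation}
with known $D_i$ and $x_i\in\mathbb R^p$. If $\beta$ and $A$ are known, the posterior mean has mean squared error $D_i-D_i^2/(A+D_i)$. The second term is the gain from borrowing strength. In practice the regression may describe only some of the areas. We call these genuine and the others outlying.

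Robust procedures for this situation include those of Sinha and Rao (2009) and Sugasawa (2020). Kurisu, Ishihara and Sugasawa (2021) constructed empirical Bayes intervals from the $\gamma$-divergence, which has small bias under heavy but well-separated contamination (Fujisawa and Eguchi, 2008). Their Proposition 2 states that when one observation diverges, the other areas continue to borrow strength as if it had been deleted. Their Theorem 4 allows a proportion $\omega<1/2$ of outlying areas, with fixed $p$ and a compact parameter space. It bounds the coverage error by $O((\omega\rho)^{1/4}+\gamma)$, where $\rho$ measures the overlap between the two kinds of areas. The bound $1/2$ is natural for a method that fits one regression, because two distant halves of the data may each follow (\ref{FH}). The targets, however, are the $\theta_i$, and it is not clear that estimating them requires a genuine majority.

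In this work we find the true limit. We assume an intercept, unrestricted $\beta$, bounded variances and well-separated outliers, and that the number $k$ of genuine areas satisfies $k/p\to\infty$. The limit is governed by
\begin{equation}\label{kappa}
\kappa=\frac{p-1}{k}\log\frac mk .
\end{equation}
There are three main results. First, for equal $D_i$ and the least favourable covariates, the fraction of the oracle gain that can be guaranteed on the genuine areas is $e^{-2\kappa}+o(1)$. Theorem \ref{T1} gives the general formula. The lower bound comes from a design in which each area lies near so many plausible regressions that the true one is hidden, however distant the outliers are. Second, oracle intervals are attainable for all designs exactly when $\kappa\to0$ (Theorems \ref{T2} and \ref{T3}). This includes every fixed outlying proportion below one. The attaining intervals use neither $k$ nor $A$, and their coverage averaged over all areas is at least nominal for every vector of areal means. Third, with fixed $p$, the order $1-\omega\asymp m^{-1}\log m$ is also the threshold under independent Huber contamination. There the obstruction already appears with one uniform covariate and normally distributed outliers (Theorem \ref{T4}).

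We close with related work. Armstrong et al.\ (2022), Kim and Sen (2026) and Xie (2026) study empirical Bayes intervals for non-normal priors, with performance averaged over the whole population. Such averages say nothing about a vanishing fraction of the areas. Bhadra and Polson (2026) obtain minimax rates when nonzero random effects are sparse. Kotekal and Gao (2025) and Wang et al.\ (2026) treat the null location with a minority of shifted means, and Carpentier et al.\ (2021) allow a majority if the shifts are one-sided. List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) allows an outlying majority but returns a list of coefficients, without saying which applies to a given unit. The closest guarantees come from multi-group learning. There the groups are functions of observed features, and the excess risk in each group is bounded through the complexity of the whole family (Blum and Lykouris, 2020; Tosh and Hsu, 2022; Sun et al., 2026). Our groups are latent, and the exact exponent depends on counting only the groups that contain a given area. We know of no earlier minimax result for the genuine areas when they form a minority.

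\section{Small area estimation with an outlying majority}\label{sec:method}

\subsection{Fay-Herriot models with outlying areas}
Fix $0<D_L\le D_U$, $0<A_L\le A_U$ and $\alpha\in(0,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\phi(\cdot;\mu,v)$ the $N(\mu,v)$ density, and $z=\Phi^{-1}(1-\alpha/2)$. Positive constants $C,c$ depend only on the five fixed numbers and on any subscripts.

A \emph{design} is a known sequence $(x_i,D_i)$, $i\in[m]=\{1,\ldots,m\}$, in which $x_i\in\mathbb R^p$ has first coordinate $1$ and $D_i\in[D_L,D_U]$. A \emph{configuration} consists of a set $S\subset[m]$ of $k$ genuine areas, parameters $\beta\in\mathbb R^p$ and $A\in[A_L,A_U]$, and real numbers $\theta_j$, $j\notin S$. The $\theta_i$, $i\in S$, are independent $N(x_i^\top\beta,A)$. Given $\theta$, all $y_i$ are independent $N(\theta_i,D_i)$. Put
\[
V_i=A+D_i,\qquad g_i=D_i^2/V_i,\qquad \widetilde s_i^2=D_i-g_i .
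\]
The \emph{oracle interval} for $i\in S$ is $\widetilde I_i=y_i-D_i(y_i-x_i^\top\beta)/V_i\pm z\widetilde s_i$. Procedures may be randomized, and $|I|$ denotes Lebesgue measure.

\subsection{Predictive densities and point estimators}
We construct a predictive density for each area by letting candidate regressions compete. Choose $\ep$ such that $1/\ep\ge2$ is an integer and $\ep^2D_U\le1$, and let $R=\ep^{-2}$. As in data fission (Leiner et al., 2025), draw independent $Z_i\sim N(0,1)$ and set
\[
\widetilde y_i=y_i+Z_i/\ep,\qquad y_i'=y_i-\ep D_iZ_i .
\]
Given $\theta$ these are independent, and $y_i'$ has variance $D_i'=D_i+\ep^2D_i^2$. Let $\F_i$ be generated by $\widetilde y_1,\ldots,\widetilde y_m,y_1',\ldots,y_i'$.

The noisy copies determine the candidates. Write $r_j(b)=\widetilde y_j-x_j^\top b$, let $[t]_R$ be the projection of $t$ on $[-2R,2R]$, and define
\[
{\rm dist}(b,b')=\max_j\big|[r_j(b)]_R-[r_j(b')]_R\big| .
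\]
Run through a fixed enumeration of $\mathbb Q^p$, keeping each point whose distance from all points kept earlier exceeds $\ep$. The resulting set ${\cal B}$ is finite, and every $b\in\mathbb R^p$ is within distance $\ep$ of it. A \emph{candidate} is a pair $h=(b,a)$ with $b\in{\cal B}$ and $a\in\{A_L,A_L+\ep,\ldots\}\cap[A_L,A_U]$. It has support $S_h=\{i:|r_i(b)|\le R\}$ and densities $\phi_{h,i}=\phi(\cdot;x_i^\top b,a+D_i)$. Discard candidates with empty support. Add one further index $h=0$ with $S_0=[m]$, which will monitor coverage. Let $\Delta$ be the largest number of indices whose supports contain a common area.

For weights $w=(w_h)$ and $U\subset[m]$, define
\[
\Xi_U(w)=\sum_{\cal H}\prod_{h\in{\cal H}}(-w_h),
\]
where ${\cal H}$ runs over all families of indices with pairwise disjoint supports contained in $U$, including the empty family. Start from $w_h=\ep(1-\ep)^{|S_h|}/\Delta$. For $i=1,\ldots,m$ in turn, let $\pi_i(h)$ be the probability vector on $\{h:i\in S_h\}$ proportional to $w_h\Xi_{[m]\setminus S_h}(w)$. Put $\pi_i=\pi_i(0)$ and
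\[
q_i=\frac1{1-\pi_i}\sum_{h\ne0}\pi_i(h)\phi_{h,i}.
\]
Then update the weights of the indices whose supports contain $i$:
\begin{equation}\label{update}
w_0\leftarrow w_0\{1+(1-\pi_i)\zeta_i\},\qquad
w_h\leftarrow w_h\frac{\phi_{h,i}(y_i')}{q_i(y_i')}(1-\pi_i\zeta_i)\quad(h\ne0).
\end{equation}
Here $\zeta_i$ is an $\F_i$-measurable variable with $|\zeta_i|\le1/2$, specified below. Both $q_i$ and $\pi_i$ are $\F_{i-1}$-measurable.

The rule combines the specialist update of Freund et al.\ (1997) with the polynomial in Shearer's form of the Lov\'asz local lemma (Shearer, 1985; Scott and Sokal, 2005). We use this combination as a tool and claim no priority for it.

\begin{prp}\label{P1}
Let $p\le n\le m$. For all data the recursion is well defined, and for every $h$ the logarithm of the ratio of the final to the initial value of $w_h$ is at most
\[
(p-1)\log(m/n)+C_\ep\sqrt{pn}+2\ep|S_h| .
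\]
\end{prp}

To turn $q_i$ into an estimator, we shrink by the normal score $T_i(y)=\Phi^{-1}(\int_{-\infty}^yq_i)$. The risk is then controlled by the logarithmic loss of $q_i$.

\begin{prp}\label{P2}
For every $u>0$ and $i\in[m]$,
\[
E\{y_i'-D_i'\sqrt u\,T_i(y_i')-\theta_i\}^2\le D_i'-uD_i'^2\{2+\log(2\pi/u)+2E\log q_i(y_i')\}.
\]
\end{prp}

The calculation behind this is the transport proof (Cordero-Erausquin, 2002) of the logarithmic Sobolev inequality of Stam (1959). Given $A$ and $\lambda>0$, our point estimator uses $\zeta_i=0$ and is
\begin{equation}\label{est}
\widehat\theta_i=y_i'-(D_i'/D_i)\sqrt{\min(\lambda,g_i)}\;T_i(y_i').
\end{equation}

\subsection{Empirical Bayes confidence intervals}\label{sec:CI}
Choose $\xi\in(0,\alpha/12)$, and put $\alpha'=\alpha-6\xi$ and $z'=\Phi^{-1}(1-\alpha'/2)$. The posterior interval for the prior $N(\mu,a)$ is
\[
I(y;\mu,a,D)=\mu+\frac a{a+D}(y-\mu)\pm z'\sqrt{\frac{aD}{a+D}} .
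\]
If $y\sim N(\theta,D)$, it covers $\theta$ with probability $\chi_{a,D}(\theta-\mu)$, where, with $\ell=z'\sqrt{a(a+D)/D}$ and $Z\sim N(0,1)$,
\[
\chi_{a,D}(u)=P(|u-aZ/\sqrt D|\le\ell)=\frac1\pi\int_{\mathbb R}\frac{\sin\ell t}{t}e^{-a^2t^2/(2D)}\cos(tu)\,dt .
\]
Define
\[
\chi^\circ_{a,D}(y)=\frac1\pi\int_{-t_\xi}^{t_\xi}\frac{\sin\ell t}{t}e^{(D-a^2/D)t^2/2}\cos(ty)\,dt .
\]
Since $E\cos\{t(u+\sqrt DZ)\}=e^{-Dt^2/2}\cos(tu)$, we can fix $t_\xi$ so large that
\begin{equation}\label{unb}
|E\chi^\circ_{a,D}(u+\sqrt DZ)-\chi_{a,D}(u)|\le\xi
\end{equation}
for all $u\in\mathbb R$, $a\in[A_L,A_U]$ and $D\in[D_L,2D_U]$. Over this range $B=1+\sup|\chi^\circ_{a,D}|$ is finite.

Let $\widehat\mu_i=T_i^{-1}(0)$, and let $\widehat A_i$ be the projection of $\{T_i^{-1}(1)-\widehat\mu_i\}^2-D_i$ on $[A_L,A_U]$. Choose $0<\eta\le\xi/B^2$ and run (\ref{update}) with
\[
\zeta_i=\eta\big\{1-\alpha'-3\xi-\chi^\circ_{\widehat A_i,D_i'}(y_i'-\widehat\mu_i)\big\}.
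\]
The index $0$ thus bets on undercoverage, in the manner of Vovk et al.\ (2005). Using independent randomization, report
\begin{equation}\label{CI}
\widehat I_i=\begin{cases}y_i'\pm z'\sqrt{D_i'}&\text{with probability }\pi_i,\\ I(y_i';\widehat\mu_i,\widehat A_i,D_i')&\text{with probability }1-\pi_i.\end{cases}
\end{equation}
If $p/m$ exceeds a tuning constant $\delta_0$, report the direct intervals $y_i\pm z\sqrt{D_i}$ instead.

\section{Asymptotic properties}\label{sec:theory}
We use two conditions, in which $\gamma>0$ and $\delta_0\in(0,1)$ are small.

\begin{condition}\label{C1}
The configuration is $\gamma$-separated: $\sum_{j\notin S}\exp\{-\gamma(\theta_j-x_j^\top\beta)^2\}\le\gamma k$.
\end{condition}
\begin{condition}\label{C2}
$p/k\le\delta_0$.
\end{condition}

Condition \ref{C1} becomes stronger as $\gamma$ decreases. It is a fixed-design counterpart of the requirement that $\gamma$ and $\omega\rho$ be small in Kurisu et al.\ (2021), and Section \ref{sec:huber} makes the link precise. Neither condition restricts $m/k$.

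\subsection{Minimax risk over the genuine areas}
Fix $m\ge k$, $p$, $A$, $\gamma$ and $d_1,\ldots,d_k\in[D_L,D_U]$. For a given design, let ${\cal C}$ be the class of $\gamma$-separated configurations with model variance $A$ in which $(D_i)_{i\in S}$ is a permutation of $(d_1,\ldots,d_k)$. Define
\[
{\cal R}=\sup_{\text{designs}}\ \inf_{\widehat\theta}\ \sup_{\cal C}\ \frac1k\sum_{i\in S}E(\widehat\theta_i-\theta_i)^2,
\]
where only designs with ${\cal C}\ne\emptyset$ are considered. With $\log_+=\max(\log,0)$, let $\lambda\in(0,\max_{i\in S}g_i]$ and $\sigma_i$ be defined by
\begin{equation}\label{water}
\frac1k\sum_{i\in S}\log_+\frac{g_i}\lambda=2\kappa,\qquad \sigma_i^2=D_i-\min(\lambda,g_i).
\end{equation}
The solution $\lambda$ is unique and is the same for all members of ${\cal C}$.

\begin{theorem}\label{T1}
For every $\delta>0$ there is $\delta_0>0$, depending only on $\delta$ and the fixed constants, such that Condition \ref{C2} and $0<\gamma\le\delta_0$ imply
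\[
\Big|{\cal R}-\frac1k\sum_{i\in S}\sigma_i^2\Big|\le\delta .
\]
The upper bound is attained for every design by (\ref{est}), with $\lambda$ from (\ref{water}) and a suitable $\ep=\ep(\delta)$.
\end{theorem}

If all $d_j=D$ and $\omega=1-k/m$, then $\lambda=e^{-2\kappa}D^2/(A+D)$. Hence, as $\gamma\to0$ and $p/k\to0$,
\[
{\cal R}=D-\frac{D^2}{A+D}(1-\omega)^{2(p-1)/k}+o(1).
\]
In general (\ref{water}) has the reverse water-filling form of rate-distortion theory. The outliers cap the gain at $\lambda$, so the areas with the largest $D_i$ lose first. Since $\gamma$ may be arbitrarily small, moving the outliers further away does not remove the loss. Without covariates ($p=1$) there is no loss for any $m$.

\subsection{Confidence intervals}
The same quantities bound the length of valid intervals.

\begin{theorem}\label{T2}
For every $\delta>0$ there is $\delta_0>0$ such that, under Condition \ref{C2} and for every $\gamma>0$, some design has the following property. If confidence sets $I_i$ satisfy $k^{-1}\sum_{i\in S}P(\theta_i\in I_i)\ge1-\alpha$ throughout ${\cal C}$, then
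\[
\sup_{\cal C}\frac1k\sum_{i\in S}\frac{E|I_i|}{\sigma_i}\ge2z-\delta .
\]
\end{theorem}

\begin{theorem}\label{T3}
For every $\delta>0$ there are tuning constants $\xi,\eta,\ep,\delta_0$, depending only on $\delta$ and the fixed constants, for which the intervals of Section \ref{sec:CI} satisfy the following for every design.
\begin{itemize}
\item[(a)] For every fixed $\theta\in\mathbb R^m$, $\ m^{-1}\sum_{i=1}^mP(\theta_i\in\widehat I_i)\ge1-\alpha$.
\item[(b)] Under Conditions \ref{C1} and \ref{C2} with $\gamma\le\delta_0$ and $\kappa\le\delta_0$,
\[
\frac1k\sum_{i\in S}P(\theta_i\in\widehat I_i)\ge1-\alpha,\qquad \frac1k\sum_{i\in S}E|\widehat I_i\,\triangle\,\widetilde I_i|\le\delta ,
\]
where $\triangle$ denotes symmetric difference.
\end{itemize}
\end{theorem}

These results give a necessary and sufficient condition. We have
\[
\frac1k\sum_{i\in S}(\sigma_i^2-\widetilde s_i^2)=\frac1k\sum_{i\in S}(g_i-\lambda)_+\ge c\min(\kappa,1).
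\]
This is clear if $\lambda\le\min_{i\in S}g_i/2$, and otherwise follows from $(g-\lambda)_+\ge\lambda\log_+(g/\lambda)$. Let $\gamma\to0$ and $p/k\to0$. By Theorem \ref{T2}, valid intervals can approach the oracle intervals on average, uniformly over designs and configurations, only if $\kappa\to0$. By Theorem \ref{T3}, this is sufficient. If instead $\kappa\to\infty$, then $\lambda\le D_Ue^{-2\kappa}\to0$, and the lower bounds become the risk and length of the direct method.

\subsection{Properties under Huber contamination}\label{sec:huber}
We now turn to the sampling scheme of Kurisu et al.\ (2021), with $\beta$ unrestricted and $\omega\in[0,1)$. The pairs $(x_i,D_i)$ are i.i.d., with an intercept and $D_i\in[D_L,D_U]$. Independently, each area is outlying with probability $\omega$, and then $\theta_i$ is drawn from a distribution $F$. Their measure of overlap is
\[
\rho=\max_{l\in\{0,1,2\}}\sup_{x,D}\iint\phi(y;\theta,D)\,\phi(y;x^\top\beta,A+D)^\gamma|y-x^\top\beta|^l\,dF(\theta)\,dy,
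\]
with $x$ in the covariate space and $D\in[D_L,D_U]$. Let $\omega$, $F$ and $\beta$ depend on $m$. Call the sequence \emph{well separated} if $\omega\rho/(1-\omega)\to0$ for some $\gamma=\gamma_m\to0$. Let $i^*$ be an independent uniform draw from $[m]$, and let $P^*,E^*$ be conditional on $i^*$ being genuine.

\begin{theorem}\label{T4}
(a) Let $p$ be fixed and $m(1-\omega)/\log m\to\infty$. For every well-separated sequence, the intervals of Theorem \ref{T3} satisfy
\[
P^*(\theta_{i^*}\in\widehat I_{i^*})\ge1-\alpha-o(1),\qquad E^*|\widehat I_{i^*}\triangle\widetilde I_{i^*}|\le\delta+o(1).
\]
(b) Let $m(1-\omega)/\log m\to0$, $D_i=D$ and $x_i=(1,U_i)^\top$ with $U_i$ uniform on $[0,1]$. There are normal distributions $F=F_m$, well separated uniformly in $\beta$, for which the following holds even if $F$, $\omega$ and $A$ are known. Any confidence sets with $\inf_\beta P^*(\theta_{i^*}\in I_{i^*})\ge1-\alpha-o(1)$ have $\sup_\beta E^*|I_{i^*}|\ge2z\sqrt D-o(1)$.
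\end{theorem}

\section{Discussion}
With well-separated outliers, the genuine areas need not be a majority. What matters is that their number be large compared with $(p-1)\log(m/k)$, the cost of identifying one regression among those passing near a given area.

The results have limitations. The lower bounds use large coefficients and do not apply to a fixed compact parameter space with bounded covariates. The exact risk refers to the least favourable design, and the estimator attaining it uses $A$ and $\lambda$. For $\kappa$ bounded away from zero and infinity, we have a lower bound on interval length but not its exact value. The procedures enumerate a very large family and serve to show what is attainable. We have not studied convergence rates or numerical performance, and a practical version remains to be found.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
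Armstrong, T., M. Koles\'ar and M. Plagborg-M{\o}ller (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90.

Bhadra, D. and N. Polson (2026). Horseshoe priors for spatial small area estimation. arXiv:2606.30659.

Blum, A. and T. Lykouris (2020). Advancing subgroup fairness via sleeping experts. \emph{ITCS}.

Carpentier, A., S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161.

Fay, R. and R. Herriot (1979). Estimates of income for small places. \emph{J. Amer. Statist. Assoc.} 74.

Freund, Y., R. Schapire, Y. Singer and M. Warmuth (1997). Using and combining predictors that specialize. \emph{STOC}.

Fujisawa, H. and S. Eguchi (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.} 99.

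Karmalkar, S., A. Klivans and P. Kothari (2019). List-decodable linear regression. \emph{NeurIPS}.

Kim, T. and B. Sen (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Kotekal, S. and C. Gao (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans. Inform. Theory} 71.

Kurisu, D., T. Ishihara and S. Sugasawa (2021). Adaptively robust small area estimation. arXiv:2108.11551.

Leiner, J., B. Duan, L. Wasserman and A. Ramdas (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.

Raghavendra, P. and M. Yau (2020). List decodable learning via sum of squares. \emph{SODA}.

Scott, A. and A. Sokal (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118.

Shearer, J. (1985). On a problem of Spencer. \emph{Combinatorica} 5.

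Sinha, S. and J. N. K. Rao (2009). Robust small area estimation. \emph{Canad. J. Statist.} 37.

Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2.

Sugasawa, S. (2020). Robust empirical Bayes small area estimation with density power divergence. \emph{Biometrika} 107.

Sun, H., E. Chzhen, L. Ganassali and G. Stoltz (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.

Szemer\'edi, E. and W. Trotter (1983). Extremal problems in discrete geometry. \emph{Combinatorica} 3.

Tosh, C. and D. Hsu (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. \emph{ICML}.

Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. \emph{AISTATS}.

Wang, Q., S. Chai and C. Gao (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

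Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.\par}

\newpage
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

We write $e_r$ for the $r$th unit vector, TV for total variation distance and KL for Kullback-Leibler divergence.

\section{Proofs for Section \ref{sec:method}}

\subsection{Proof of Proposition \ref{P1}}
\emph{Counting.} Fix $i$. For $b\in{\cal B}$ with $t=r_i(b)\in[-R,R]$, put $b^0=b+te_1$. Because of the intercept, $r_j(b)=r_j(b^0)+t$ for all $j$. In particular $b^0$ lies in the $(p-1)$-dimensional affine space $\{r_i=0\}$. Record $\lfloor2t/\ep\rfloor$ and the indicators of $r_j(b^0)\ge l\ep/2$, for $j\in[m]$ and integers $|l|\le6R/\ep$.

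Suppose that $b$ and $b'$ have the same record. For each $j$, the numbers $r_j(b^0)$ and $r_j(b'^0)$ are within $\ep/2$ of each other, or both at least $3R$, or both below $-3R$. In each case $|[r_j(b)]_R-[r_j(b')]_R|\le\ep$, so $b=b'$.

There are at most $13m\ep^{-3}$ indicators. Also, $n'\ge d$ half-spaces in dimension $d$ generate at most $\sum_{l\le d}\binom{n'}l\le(en'/d)^d$ membership patterns. Hence
\[
\Delta\le1+5\ep^{-3}(1+A_U/\ep)\{13em\ep^{-3}/(p-1)\}^{p-1},
\]
where the last factor is $1$ if $p=1$. Applying $u\log(1/u)\le\sqrt u$ with $u=(p-1)/n$ gives
\begin{equation}\label{count}
\log(\Delta/\ep)\le(p-1)\log(m/n)+C_\ep\sqrt{pn}.
\end{equation}

\emph{Weights.} For $i\in U$,
\begin{equation}\label{rec}
\Xi_U=\Xi_{U\setminus\{i\}}-\sum_{h:\,i\in S_h\subset U}w_h\Xi_{U\setminus S_h}.
\end{equation}
Call a positive vector $w$ admissible if $\Xi_U(w)>0$ for all $U$. For such $w$, (\ref{rec}) gives $\Xi_{[m]}\le\Xi_U\le\Xi_\emptyset=1$. Taking $U=S_h$ in (\ref{rec}) then gives $w_h<1$.

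The initial vector is admissible, because $\Xi_U\ge(1-\ep)\Xi_{U\setminus\{i\}}>0$ for all $i\in U$, by induction on $|U|$. Indeed, the induction hypothesis yields $\Xi_{U\setminus S_h}\le(1-\ep)^{1-|S_h|}\Xi_{U\setminus\{i\}}$. So each of the at most $\Delta$ terms of the sum in (\ref{rec}) is at most $(\ep/\Delta)\Xi_{U\setminus\{i\}}$.

Suppose that $w$ is admissible before step $i$. Some candidate has $i$ in its support, since some $b\in{\cal B}$ is within distance $\ep$ of a point with $r_i=0$. Hence $0<\pi_i<1$ and the step is defined. The multipliers in (\ref{update}) are positive, and their average under $\pi_i(\cdot)$ is
\[
\pi_i\{1+(1-\pi_i)\zeta_i\}+(1-\pi_i)(1-\pi_i\zeta_i)=1 .
\]
Neither $\Xi_{[m]\setminus\{i\}}$ nor $\Xi_{[m]\setminus S_h}$, for $S_h\ni i$, involves an updated weight. By (\ref{rec}), $\Xi_{[m]}$ is therefore a positive constant on the segment joining the old and new vectors. The admissible points of this segment form a relatively open set. The set is also closed, because on it every $\Xi_U$ is at least that constant. So the new vector is admissible.

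All final weights are thus below $1$, and the logarithm of the ratio is at most $\log(\Delta/\ep)+2\ep|S_h|$. Now apply (\ref{count}).\qed

\subsection{Proof of Proposition \ref{P2}}
The density $q_i$ is a finite mixture of normal densities with means within $R$ of $\widetilde y_i$. So $T_i$ is smooth, $T_i'>0$ and $|T_i(y)|\le(R+|y-\widetilde y_i|)/\sqrt{D_L}$. Given $\theta$ and $\F_{i-1}$, the function $T_i$ is fixed and $y_i'\sim N(\theta_i,D_i')$. By Stein's identity the risk equals
\[
D_i'-D_i'^2E\{2\sqrt u\,T_i'(y_i')-uT_i(y_i')^2\}.
\]
We have $T_i'/\sqrt u\ge1+\log(T_i'/\sqrt u)$, and $q_i=\phi(T_i)T_i'$ gives $2\log T_i'-T_i^2=2\log q_i+\log2\pi$. Hence $2\sqrt u\,T_i'-uT_i^2\ge u\{2+\log(2\pi/u)+2\log q_i\}$ pointwise.\qed

\section{Proofs for Section \ref{sec:theory}}
We prove the upper bound in Theorem \ref{T1} first, then the lower bounds in Theorems \ref{T1} and \ref{T2}, and finally Theorems \ref{T3} and \ref{T4}.

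\subsection{Proof of the upper bound in Theorem \ref{T1}}
For $i\in S$ put $\nu_i=Ar_i(\beta)/(V_i+\ep^{-2})$ and $A_i'=A-A^2/(V_i+\ep^{-2})$. The areas are independent, so
\begin{equation}\label{cond}
\theta_i|\F_{i-1}\sim N(x_i^\top\beta+\nu_i,A_i'),\qquad E\nu_i^2+|A_i'-A|\le C\ep^2 .
\end{equation}
Let $f_i$ be the conditional density of $y_i'$ given $\F_{i-1}$. It is normal with variance $V_i'=A_i'+D_i'$, and $|V_i'-V_i|\le C\ep^2$. Define
\begin{equation}\label{K}
K_i=E\,\KL(f_i\|q_i)=-E\log q_i(y_i')-\tfrac12\log(2\pi eV_i')\ge0 .
\end{equation}

\begin{lemma}\label{L1}
If Condition \ref{C1} holds with $\gamma\le c_\ep$, and $p\le k$, then
\[
\frac1k\sum_{i\in S}\{K_i+E\log(1-\pi_i\zeta_i)\}\le\kappa+C\ep+C_\ep(\gamma+\sqrt{p/k}).
\]
\end{lemma}
\begin{proof}
Choose an $\F_0$-measurable $h=(b,a)$, with $b\in{\cal B}$ and $a$ in the variance grid, such that ${\rm dist}(b,\beta)\le\ep$ and $|a-A|\le\ep$. Then
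\begin{equation}\label{near}
|r_i(\beta)|\le R-\ep\ \Longrightarrow\ i\in S_h\ \Longrightarrow\ |x_i^\top(b-\beta)|\le\ep\ \text{ and }\ |r_i(\beta)|\le2R .
\end{equation}
Put $\ell_i=\log\{\phi_{h,i}(y_i')/q_i(y_i')\}+\log(1-\pi_i\zeta_i)$. Proposition \ref{P1} with $n=k$ gives
\begin{equation}\label{reg}
\sum_{i\in S_h}\ell_i\le k\kappa+C_\ep\sqrt{pk}+2\ep|S_h|,
\end{equation}
which also holds if $S_h$ is empty. Every component of $q_i$ has mean within $R+(\ep^{-1}+\ep D_U)|Z_i|$ of $y_i'$. Therefore
\begin{equation}\label{crude}
|\log q_i(y_i')|+1\{i\in S_h\}|\ell_i|\le C\ep^{-4}(1+Z_i^2).
\end{equation}

For $j\notin S$ we have $r_j(\beta)\sim N(\theta_j-x_j^\top\beta,D_j+\ep^{-2})$. By (\ref{near}), $P(j\in S_h)^{1/2}\le C_\ep\exp\{-c_\ep(\theta_j-x_j^\top\beta)^2\}$. The Cauchy-Schwarz inequality, (\ref{crude}) and Condition \ref{C1} give
\begin{equation}\label{out}
\sum_{j\notin S}E[1\{j\in S_h\}(1+|\ell_j|)]\le C_\ep\gamma k .
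\end{equation}

For $i\in S$, define $\ell_i^*$ like $\ell_i$ with $f_i$ in place of $\phi_{h,i}$. Then $E\ell_i^*=K_i+E\log(1-\pi_i\zeta_i)$ and
\[
E\ell_i^*=E[1\{i\in S_h\}\ell_i]+E[1\{i\in S_h\}\KL(f_i\|\phi_{h,i})]+E[1\{i\notin S_h\}\ell_i^*].
\]
The second term is at most $C\ep^2$ by (\ref{cond}) and (\ref{near}). Since $r_i(\beta)\sim N(0,V_i+\ep^{-2})$, (\ref{near}) gives $P(i\notin S_h)\le2e^{-c/\ep^2}$. Also $E\ell_i^{*2}\le C\ep^{-8}$ by (\ref{crude}), so the third term is at most $C\ep^2$. Sum over $i\in S$ and use (\ref{reg}) and (\ref{out}).
\end{proof}

Put $\lambda_i=\min(\lambda,g_i)$ and apply Proposition \ref{P2} with $u=\lambda_i/D_i^2$. By (\ref{K}), for $i\in S$,
\begin{align*}
E(\widehat\theta_i-\theta_i)^2&\le D_i'-(D_i'/D_i)^2\lambda_i\{1+\log(g_i/\lambda_i)-\log(V_i'/V_i)-2K_i\}\\
&\le\sigma_i^2-\lambda\log_+(g_i/\lambda)+2(1+C\ep^2)\lambda K_i+C\ep^2 .
\end{align*}
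The second line uses $\lambda_i\log(g_i/\lambda_i)=\lambda\log_+(g_i/\lambda)$, $\lambda_i\le\lambda\le D_U$ and $K_i\ge0$. By (\ref{water}), the average of $\lambda\log_+(g_i/\lambda)$ is $2\lambda\kappa$, and it is at most $D_U$. Lemma \ref{L1} with $\zeta_i=0$ therefore gives
\[
\frac1k\sum_{i\in S}E(\widehat\theta_i-\theta_i)^2\le\frac1k\sum_{i\in S}\sigma_i^2+C\ep+C_\ep(\gamma+\sqrt{p/k}).
\]
Choose first $\ep$ and then $\delta_0$.\qed

\subsection{Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}}
In this subsection $V_j$, $g_j$ and $\sigma_j$ refer to the sampling variance $d_j$, $j=1,\ldots,k$.

\begin{lemma}\label{L2}
For every $\delta\in(0,1/2)$ there is $\delta_0>0$ such that, under Condition \ref{C2} and for every $\gamma>0$, the following exist: a design, a prior on ${\cal C}$ with genuine areas $i_1,\ldots,i_k$ satisfying $D_{i_j}=d_j$, and numbers $\bar\sigma_j\in(0,\sigma_j]$, such that
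\begin{itemize}
\item[(i)] $k^{-1}\sum_j(\sigma_j^2-\bar\sigma_j^2)\le2D_U\delta$;
\item[(ii)] for each $j$, the law of $(\theta_{i_j},i_j,y)$ is within TV distance $\delta$ of a law under which $\theta_{i_j}$, given $(i_j,y)$, is normal with variance $\bar\sigma_j^2$.
\end{itemize}
\end{lemma}

The construction perturbs a grid with many point-hyperplane incidences, of the kind that is extremal for the theorem of Szemer\'edi and Trotter (1983). Its analysis is a soft covering argument (Wyner, 1975).

\begin{proof}
Put $\rho_j=\frac12\log_+(g_j/\lambda)$. Then $\sum_j\rho_j=k\kappa$ and $\sigma_j^2=d_j-g_je^{-2\rho_j}$.

If $\kappa\le\delta$, take $x_i=e_1$ for all $i$ and a single configuration with sufficiently distant outliers. Then (ii) holds with $\bar\sigma_j^2=d_j-g_j$, and (i) follows from $1-e^{-2\rho_j}\le2\rho_j$.

Assume now that $\kappa>\delta$. Then $p\ge2$ and $\Lambda=\log(m/k)>\delta k/(p-1)\ge\delta/\delta_0$, so we may take $\Lambda$ large in terms of $\delta$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $\delta$ fixed, uniformly in everything else. Define
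\[
\bar\rho_j=\min\{(1-\delta)\rho_j,1/\delta\},\qquad \tau_j^2=V_j(e^{2\bar\rho_j}-1),\qquad \bar\sigma_j^2=d_j-\frac{d_j^2}{V_j+\tau_j^2}=d_j-g_je^{-2\bar\rho_j}.
\]
Since $e^{-2(1-\delta)x}-e^{-2x}\le2\delta xe^{-x}\le\delta$ for $x\ge0$, and $e^{-2/\delta}\le\delta$, (i) holds.

\emph{Step 1: blocks of bounded dimension.} Let $p_0=\lceil8/\delta\rceil$. Put $(G,p')=(1,p)$ if $p\le p_0^2$, and $(G,p')=(\lfloor p/p_0\rfloor,p_0)$ otherwise. Then
\[
2\le p'\le p_0^2,\qquad Gp'\le p,\qquad G(p'-1)\ge(1-\delta/4)(p-1).
\]
Deal the indices $j$ cyclically into $G$ blocks, in decreasing order of $\bar\rho_j$. The block sums of $\bar\rho_j$ differ by at most $1/\delta$. Each block therefore has size $k'\le2k/G\le C_\delta\Lambda$ and satisfies
\begin{equation}\label{budget}
\sum_{j\in\text{block}}\bar\rho_j\le(1-3\delta/4)(p'-1)\Lambda+1/\delta .
\end{equation}
The blocks will be independent under the prior. Each uses its own $p'$ coordinates of $x$, the others being zero. We describe one block, with its indices relabelled $1,\ldots,k'$.

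\emph{Step 2: offsets.} Cut $\mathbb R$ into $J$ intervals of equal standard normal probability. Multiply the $J$ conditional means by $\tau_j$ and round towards zero to multiples of $1/J$, obtaining $\mu_{j1},\ldots,\mu_{jJ}$. Their mean square is at most $\tau_j^2$. As $J\to\infty$, their empirical law tends to $N(0,\tau_j^2)$ in the Wasserstein distance $W_1$, uniformly because $\tau_j\le C_\delta$. Since $A\ge A_L$, we can fix $J=J(\delta)$ such that
\begin{equation}\label{H}
H_j=J^{-1}\sum_sN(\mu_{js},A)\quad\text{satisfies}\quad{\rm TV}(H_j,N(0,A+\tau_j^2))\le\delta/2 .
\end{equation}
Let $P_{js}=N(\mu_{js},V_j)$ and $Q_j=J^{-1}\sum_sP_{js}$. Then $dP_{js}/dQ_j\le J$ and
\[
J^{-1}\sum_s\KL(P_{js}\|Q_j)\le J^{-1}\sum_s\KL(P_{js}\|N(0,V_j+\tau_j^2))\le\bar\rho_j .
\]
Shift the labels $s$ cyclically, by an independent uniform amount for each $j$. For each $s$, the sum $\sum_j\KL(P_{js}\|Q_j)$ then has mean at most $\sum_j\bar\rho_j$ and variance at most $k'\log^2J$. By Chebyshev's inequality, a union bound over $s$ and (\ref{budget}), for large $\Lambda$ the shifts can be fixed so that
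\begin{equation}\label{KLs}
\sum_{j=1}^{k'}\KL(P_{js}\|Q_j)\le(1-\delta/2)(p'-1)\Lambda\qquad\text{for every }s .
\end{equation}

\emph{Step 3: design and prior.} Let $n=\lfloor e^{(1-\delta/8)\Lambda}\rfloor$, and let $M$ be a large number to be chosen last. For $t\in\mathbb Z^{J+1}$ put $\iota(t)=J^{-1}\sum_{r=1}^{J+1}t_rM^r$. For $a\in\mathbb Z^{J+1}$, $b\in[n]^{p'-1}$ and $s\in[J]$, define
\begin{align*}
v_j&=\Big(1,\ j+\sum_{r=1}^J\mu_{jr}M^{-r-1},\ j^2,\ldots,j^{p'-1}\Big)^\top,\\
\beta(a,b,s)&=\big(\iota(a),\ Mb_1+M^{s+1},\ Mb_2,\ldots,Mb_{p'-1}\big)^\top .
\end{align*}
Write $\varphi_b(j)=\sum_{r=1}^{p'-1}b_rj^r$ and
\[
u_j(b,s)=J\Big\{\varphi_b(j)e_1+je_{s+1}+\sum_{r<s}\mu_{jr}e_{s-r}\Big\}\in\mathbb Z^{J+1}.
\]
Multiplying out gives, as $M\to\infty$ with all else fixed,
\begin{equation}\label{plane}
v_j^\top\beta(a,b,s)=\iota\big(a+u_j(b,s)\big)+\mu_{js}+O(1/M).
\end{equation}

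There is an integer $W\le\Lambda^{C_\delta}$ such that the $r$th coordinate of $u_j(b,s)$ is at most $h_r$ in absolute value, where $h_1=nW$ and $h_r=W$ for $r\ge2$. Define the integer boxes
\[
{\cal A}=\prod_r\big[1,\lceil\Lambda\rceil h_r\big],\quad{\cal T}=\prod_r\big[1-h_r,(\lceil\Lambda\rceil+1)h_r\big],\quad{\cal T}^\circ=\prod_r\big[1+h_r,(\lceil\Lambda\rceil-1)h_r\big].
\]
For large $\Lambda$ we have $|{\cal T}|\le n\Lambda^{C_\delta}\le m/k$.

The block consists of the areas $(j,t)$, $j\in[k']$, $t\in{\cal T}$, with covariate $v_j$ and sampling variance $d_j$. We call $j$ the column of the area. Draw $(a,b,s)$ uniformly from ${\cal A}\times[n]^{p'-1}\times[J]$ and use the coefficients $\beta(a,b,s)$. The genuine area in column $j$ is $i_j=(j,t^j)$, where $t^j=a+u_j(b,s)$. For every other area $(j,t)$, draw $\theta_{(j,t)}-\iota(t)$ independently from $H_j$.

The blocks together use at most $m$ areas. Give each remaining area the covariate and sampling variance of an existing one, and the mean $M^{J+2}$. The $G$ intercept coordinates sum to $1$ for every area, so an invertible linear change of coordinates makes the first coordinate of every $x_i$ equal to $1$.

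As $M\to\infty$, $|\iota(t)-\iota(t')|\to\infty$ for $t\ne t'$. By (\ref{plane}), the configuration is then $\gamma$-separated with probability tending to one. Our prior is the law above conditioned on this event. Choose $M$ so large that omitting the conditioning and dropping the $O(1/M)$ terms from the genuine means changes the joint law of all variables by at most $\delta/4$ in TV. We work with this simplified law.

\emph{Step 4: the other areas do not reveal the offset.} Fix $j$. For $t\in{\cal T}^\circ$ we have $t-u_j(b,s)\in{\cal A}$ for all $(b,s)$. Hence $P(t^j\in{\cal T}^\circ)=|{\cal T}^\circ|/|{\cal A}|=1-o(1)$, and $(b,s)$ is uniform given $t^j=t\in{\cal T}^\circ$.

Condition on such a $t$ and on $s$. Let $Q$ be the law under which the variables $y_{(l,t')}-\iota(t')$, for $l\ne j$ and $t'\in{\cal T}$, are independent with laws $Q_l$. The actual law of these variables has $Q$-density
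\[
\bar L=n^{-(p'-1)}\sum_bL_b,\qquad L_b=\prod_{l\ne j}\frac{dP_{ls}}{dQ_l}\big(y_{(l,t^l)}-\iota(t^l)\big),\qquad t^l=t+u_l(b,s)-u_j(b,s).
\]
We claim that $E_Q|\bar L-1|=o(1)$.

Put $\Theta=e^{(1-\delta/4)(p'-1)\Lambda}$, and let $\check L$ be the average of $L_b1\{L_b\le\Theta\}$. Under $L_b\,dQ$, the variable $\log L_b$ has mean bounded by the right side of (\ref{KLs}). Its variance is at most $k'\sup_{0<x\le J}x\log^2x\le C_\delta\Lambda$. By Chebyshev's inequality, $E_Q\check L=1-o(1)$.

Two vectors $b\ne b'$ select the same area in column $l$ exactly when $\varphi_{b-b'}(l)=\varphi_{b-b'}(j)$. The polynomial $\varphi_{b-b'}$ is nonconstant of degree below $p'$, so this happens for at most $p'$ values of $l$. For independent uniform $b,b'$ and a given $l\ne j$, it has probability at most $1/n$, because it determines $b_1$ from the other coordinates. If no area is shared, $E_QL_bL_{b'}=1$. Each shared area contributes a factor of at most $J$. Bounding the truncated terms with $b=b'$ by $\Theta$ gives
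\[
E_Q\check L^2\le1+J^{p'}k'/n+\Theta n^{-(p'-1)}=1+o(1).
\]
Thus $E_Q|\check L-1|=o(1)$. Since $\bar L\ge\check L$ and $E_Q\bar L=1$, the claim follows.

Given $(t^j,s)$, the pair $(\theta_{i_j},y_{i_j})$ is independent of the other observations. The rest of column $j$, the other blocks and the remaining areas are independent of the columns $l\ne j$, with laws free of $s$. So after a change of $o(1)$ in TV, the other observations are independent of $(s,\theta_{i_j},y_{i_j})$ given $t^j$, and $\theta_{i_j}-\iota(t^j)$ has conditional law $H_j$. By (\ref{H}), a further change of $\delta/2$ replaces $H_j$ by $N(0,A+\tau_j^2)$. The posterior of $\theta_{i_j}$ is then normal with variance $\bar\sigma_j^2$. The total change is $3\delta/4+o(1)$, which proves (ii).
\end{proof}

\begin{lemma}\label{L3}
Suppose that the law of $(\vartheta,Y)$ is within TV distance $\delta$ of a law under which $\vartheta$, given $Y$, is normal with constant variance $\bar\sigma^2$. Let $0<\bar\sigma\le\sigma\le\sqrt{D_U}$. Then every estimator $\widehat\vartheta$ and confidence set $I$ based on $Y$ satisfy
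\[
E(\widehat\vartheta-\vartheta)^2\ge\bar\sigma^2-C\sqrt\delta,\qquad P(\vartheta\notin I)+\phi(z)\frac{E|I|}\sigma\ge\frac{\bar\sigma}\sigma\{\alpha+2z\phi(z)\}-2\delta .
\]
\end{lemma}
\begin{proof}
Under the second law, the loss $\min\{(\widehat\vartheta-\vartheta)^2,\delta^{-1/2}\}$ has expectation at least $E\min(\bar\sigma^2Z^2,\delta^{-1/2})\ge\bar\sigma^2-3\bar\sigma^4\sqrt\delta$. Changing the law costs at most $\sqrt\delta$.

For sets, use the loss $1\{\vartheta\notin I\}+\min\{1,\phi(z)|I|/\sigma\}$, which lies in $[0,2]$. If $|I|=2\bar\sigma u$, its conditional expectation under the second law is at least $(\bar\sigma/\sigma)\min\{1,\psi(u)\}$, where $\psi(u)=2-2\Phi(u)+2u\phi(z)$. On $[0,\infty)$ the function $\psi$ is minimized at $z$, and $\psi(z)=\alpha+2z\phi(z)\le\psi(0)=1$.
\end{proof}

Apply Lemma \ref{L3} with $\vartheta=\theta_{i_j}$ and $Y=(i_j,y)$ under the prior of Lemma \ref{L2}, and average over $j$. The Bayes risk of any estimator is at least $k^{-1}\sum_j\sigma_j^2-C\sqrt\delta$. Next, $1-\bar\sigma_j/\sigma_j\le C(\sigma_j^2-\bar\sigma_j^2)$, because $\sigma_j\ge c$. For sets with average coverage $1-\alpha$ throughout ${\cal C}$, the prior mean of $k^{-1}\sum_{i\in S}E|I_i|/\sigma_i$ is therefore at least $2z-C\delta$. As $\delta$ is arbitrary, both lower bounds follow.\qed

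\subsection{Proof of Theorem \ref{T3}}
The tuning constants are chosen in the order $\xi,\eta,\ep,\delta_0$. Put $\chi_i=\chi_{\widehat A_i,D_i'}(\theta_i-\widehat\mu_i)$. By (\ref{CI}) and (\ref{unb}),
\begin{gather}
P(\theta_i\in\widehat I_i)=1-\alpha'-E[(1-\pi_i)(1-\alpha'-\chi_i)],\label{cov}\\
1-\alpha'-\chi_i-4\xi\le\eta^{-1}E(\zeta_i|\F_{i-1},\theta)\le1-\alpha'-\chi_i-2\xi .\label{pay}
\end{gather}
We also use $\zeta_i^2\le\eta^2B^2\le\eta\xi$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

(a) If $p/m>\delta_0$, the direct intervals have exact coverage. Otherwise, Proposition \ref{P1} with $h=0$ and $n=m$ gives
\[
\sum_{i=1}^m\{(1-\pi_i)\zeta_i-\eta\xi\}\le C_\ep\sqrt{pm}+2\ep m .
\]
Take expectations and use (\ref{pay}). The average of $E[(1-\pi_i)(1-\alpha'-\chi_i)]$ is at most $5\xi+(2\ep+C_\ep\sqrt{\delta_0})/\eta$. For small $\ep$ and then small $\delta_0$ this is at most $6\xi$, and (\ref{cov}) proves (a).

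(b) For $i\in S$ let $t_i={\rm TV}(q_i,N(x_i^\top\beta,V_i))$ and $u_i=t_i+|\nu_i|+\ep$. Pinsker's inequality and (\ref{cond}) give
\begin{equation}\label{u}
Eu_i^2\le C(K_i+\ep^2).
\end{equation}
The numbers $T_i^{-1}(0)$ and $T_i^{-1}(1)$ are the quantiles of $q_i$ at levels $1/2$ and $\Phi(1)$. So there is a constant $t_0>0$ such that
\begin{equation}\label{quant}
|\widehat\mu_i-x_i^\top\beta|+|\widehat A_i-A|\le Ct_i\qquad\text{whenever }t_i\le t_0 .
\end{equation}
It follows that the law in (\ref{cond}) is within TV distance $C_1u_i$ of $N(\widehat\mu_i,\widehat A_i)$. For $t_i>t_0$ this is trivial once $C_1\ge\max(1,1/t_0)$. Under $N(\widehat\mu_i,\widehat A_i)$ the mean of $\chi_i$ is exactly $1-\alpha'$. Hence
\begin{equation}\label{chi}
|E(\chi_i|\F_{i-1})-(1-\alpha')|\le C_1u_i .
\end{equation}
By (\ref{pay}) and (\ref{chi}),
\[
E\{\log(1-\pi_i\zeta_i)|\F_{i-1}\}\ge\eta\pi_i(\xi-C_1u_i)\ge\tfrac12\eta\xi\pi_i-\eta C_1^2u_i^2/(2\xi).
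\]
By (\ref{u}), we can choose $\eta$ so small that the last term has expectation at most $(K_i+\ep^2)/2$. Lemma \ref{L1} now gives
\[
\frac1k\sum_{i\in S}(K_i+\eta\xi E\pi_i)\le2\kappa+C\ep+C_\ep(\gamma+\sqrt{p/k}).
\]
For small $\ep$ and then small $\delta_0$, this and (\ref{u}) yield
\begin{equation}\label{small}
\frac1k\sum_{i\in S}\{E\pi_i+(Eu_i^2)^{1/2}\}\le\xi/C_1 .
\end{equation}
By (\ref{cov}), (\ref{chi}) and (\ref{small}), the average coverage on $S$ is at least $1-\alpha'-\xi\ge1-\alpha$.

Both $\widehat I_i$ and $\widetilde I_i$ have length at most $C$. Suppose that $t_i\le t_0$ and the second line of (\ref{CI}) is used. Then (\ref{quant}) shows that their endpoints differ by at most $C\{\xi+u_i(1+|y_i-x_i^\top\beta|+|Z_i|)\}$. The complementary event has probability at most $E\pi_i+Eu_i/t_0$. By the Cauchy-Schwarz inequality,
\[
E|\widehat I_i\triangle\widetilde I_i|\le C\{\xi+E\pi_i+(Eu_i^2)^{1/2}\}.
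\]
By (\ref{small}) the average is at most $C\xi$, which is at most $\delta$ if $\xi$ was chosen small enough.\qed

\subsection{Proof of Theorem \ref{T4}}
Put $\bar k=m(1-\omega)$.

(a) For $\gamma\le1$ and $V=A+D$,
\[
\int\phi(y;\theta,D)\phi(y;\mu,V)^\gamma dy=\frac{(2\pi V)^{-\gamma/2}}{\sqrt{1+\gamma D/V}}\exp\Big\{-\frac{\gamma(\theta-\mu)^2}{2(V+\gamma D)}\Big\}.
\]
For large $m$ we have $\gamma_m/(2D_L)\le\delta_0$, and so
\[
E\sum_{j\notin S}\exp\{-\delta_0(\theta_j-x_j^\top\beta)^2\}\le Cm\omega\rho=o(\bar k).
\]
Also $E|k/\bar k-1|\to0$. Condition on the design, on $S$ and on the outlying means. With probability tending to one, the resulting configuration is $\delta_0$-separated and has $p/k\le\delta_0$ and $\kappa\le\delta_0$, so Theorem \ref{T3}(b) applies to it. For uniformly bounded variables $X_i$ we have $E^*X_{i^*}=E\{\bar k^{-1}\sum_{i\in S}X_i\}$. Taking for $X_i$ the coverage indicator and then $|\widehat I_i\triangle\widetilde I_i|$ proves (a).

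(b) Choose $J\to\infty$ with $J\bar k=o(\log m)$. Let $L=J/(1-\omega)$, so that $L\ge m/\log m$ eventually, and take $F=N(0,L^2)$. The density $f$ of an outlying $y_i$ is at most $C/L$. Thus $\rho\le C\gamma^{-3/2}/L$ for all $\beta$, and $\gamma=J^{-1/3}$ gives $\rho/(1-\omega)\to0$.

Draw the intercept uniformly from $[-L,L]$ and, independently, the slope $b$ uniformly from $[0,\sqrt L]$. Condition on $i^*=i$, on $i\in S$ and on $U_i=u$, and let $\mu=x_i^\top\beta$. After a change of at most $L^{-1/2}$ in TV, $\mu$ is uniform on $[-L,L]$ and independent of $b$. Given $(\mu,b)$, the other pairs $(U_j,y_j)$ are i.i.d.\ with density $\omega f(y)+(1-\omega)f_b(v,y)$, where $f_b(v,y)=\phi(y;\mu+b(v-u),V)$.

All these means lie in $[-2L,2L]$. For $\mu_1,\mu_2$ in this range and large $L$,
\[
\int\frac{\phi(y;\mu_1,V)\phi(y;\mu_2,V)}{f(y)}dy=\phi(\mu_1-\mu_2;0,2V)\int\frac{\phi(y;\frac{\mu_1+\mu_2}2,\frac V2)}{f(y)}dy\le CL\,\phi(\mu_1-\mu_2;0,2V).
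\]
Integrating over $v\in[0,1]$ gives $\iint f_bf_{b'}/f\le CL\min(1,|b-b'|^{-1})$.

Let $\chi^2$ be the chi-squared divergence of the law of the other pairs, given $\mu$, from their law when all are outlying. With $b'$ an independent copy of $b$, and since $m(1-\omega)^2L=J\bar k=o(\log L)$,
\begin{align*}
1+\chi^2&=E\Big\{1+(1-\omega)^2\Big(\iint\frac{f_bf_{b'}}f-1\Big)\Big\}^{m-1}\le E\exp\{CJ\bar k\min(1,|b-b'|^{-1})\}\\
&\le\exp(CJ\bar kL^{-1/4})+2L^{-1/4}e^{CJ\bar k}=1+o(1),
\end{align*}
uniformly in $\mu$ and $u$. After a change of $o(1)$ in TV, the other pairs are therefore independent of $(\theta_i,y_i)$.

Finally, shifting the law of $\theta_i$ by $t$ changes it by at most $|t|/(2L)$ in TV. A further change of $O(1/L)$ thus makes $y_i-\theta_i\sim N(0,D)$ independent of all the data. Lemma \ref{L3} with $\bar\sigma=\sigma=\sqrt D$ completes the proof.\qed

\end{document}
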